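\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}
\title{Optimal Computing Budget Allocation Across the Horizon in MDP Tree Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many simulations are needed to select the best first action of a finite-horizon Markov decision process (MDP) with probability $1-\delta$. Rewards have arbitrary unknown distributions on $[0,1]$, and the transition probabilities and successor sets are also unknown. The information lower bound is $T^*\ln(1/\delta)$ to leading order, where $T^*$ is defined through a nonconvex problem. We show that any rule whose sampling proportions at a node depend only on that node's subtree can miss this bound by a factor exponential in the horizon. We then replace the backpropagated variance by a node-local table. The resulting procedure attains the bound, including its leading constant, and runs in polynomial time on every tree. Finally, we determine the computational price of state sharing. For an MDP with $n$ state--action pairs and root gap $\Delta$, equal allocation is within a factor $O(n/\Delta)$ of the bound at any fixed horizon. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time procedure improves either exponent, even at horizon three.
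\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{imulation-based} planning requires deciding which state--action pairs to simulate, and how often, before an action is chosen. We consider this question for Monte Carlo Tree Search (MCTS) in finite-horizon Markov decision processes (MDPs). As in the work of Yue, Xu, Chen, El-Amine, and Fu~\cite{yue}, the search may branch from any state it has visited and may end a path early. Those authors propose as future work to use this freedom to optimize the budget across the horizon. We solve this problem to leading order under a prescribed probability of correct selection (PCS).

Existing allocation methods fall into two groups. The first builds the search from bandit or ranking-and-selection rules. UCT~\cite{uct} uses upper confidence bounds at each node, and OCBA-MCTS~\cite{li} uses optimal computing budget allocation (OCBA)~\cite{ocba}. The estimator in~\cite{yue} supplies such rules with variances propagated through the tree, and another variance-driven rule appears in~\cite{luong}. Confidence-interval methods give PCS guarantees with gap-dependent sample bounds~\cite{kk,gape,shah}. None of these methods is known to use the smallest possible budget.

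The second group starts from an information lower bound and tracks the allocation that attains it~\cite{chernoff,gk,dkm}. This gives the optimal leading constant, provided that one can find the closest model under which the current decision is wrong. That search is tractable for bandits and for thresholding the value of a max--min tree~\cite{nameki}. With unknown transitions it is nonconvex, and Al Marjani and Proutiere~\cite{amp} work with a relaxation. For the different task of identifying a whole policy from episodes, the question of efficient optimality is raised in~\cite{amtk}, and a posterior sampling method for the small-error regime is given in~\cite{kone}. For average-reward regret, evaluating the lower bound is computationally hard~\cite{boone}. To our knowledge, no polynomial-time procedure has been shown to attain the optimal budget for selecting a root action in general MDP trees with unknown transitions.

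In this paper, we give such a procedure and show that it cannot be extended to unrestricted state sharing. Section~\ref{sec:budget} defines the optimal constant $T^*$ and shows that rules of the OCBA-MCTS type can miss it by a factor exponential in the horizon. Section~\ref{sec:est} shows how to estimate the information rate behind $T^*$, and Section~\ref{sec:tables} computes that rate by backpropagating node-local tables. Section~\ref{sec:mcts} contains the main result, Theorem~\ref{thm:main}: a procedure with error probability at most $\delta$ whose expected number of simulations is at most
\[
T^*\ln(1/\delta)+\mathrm{poly}(n,1/\Delta)\,\ln^{7/8}(1/\delta),
\]
and whose running time on trees is polynomial. Here $n$ is the number of state--action pairs and $\Delta$ is the gap at the root. Section~\ref{sec:sharing} shows that with state sharing, polynomial time costs a factor of essentially $n/\Delta$ in simulations, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Section~\ref{sec:conclusion} concludes.

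\section{Budget Allocation in MDPs}\label{sec:budget}
Consider an undiscounted MDP $p$ with horizon $H$ and finitely many states and actions. The period is part of the state. There is one terminal state, and the root $s_0$ has at least two actions. For a pair $e=(s,a)$, let $h_e$ be the number of periods remaining, including the current one. A simulator call at $e$ returns an independent outcome $(r,s')$ with law $p_e$. We assume only that $r\in[0,1]$. The optimal values satisfy
\[
Q_p(e)=\E_{p_e}[r+V_p(s')],\qquad V_p(s)=\max_a Q_p(s,a),
\]
with value $0$ at the terminal state. Let $n$ be the number of reachable pairs, so that $H\le n$. A nonterminal state is \emph{shared} if it is a possible successor of two different reachable pairs. The MDP is a \emph{tree} if no state is shared. A search that identifies nodes by their histories always operates on a tree.

A procedure initially knows only $H$, $s_0$, and the root actions. It discovers a state, together with its actions, when a call returns that state. It may call the simulator at any discovered pair. After a random number $\tau$ of calls, it stops and returns a root action. It is \emph{$\delta$-correct} if, on every MDP, the probability that it stops and returns a nonoptimal action is at most $\delta$. Throughout, $0<\delta\le1/4$. In statements about cost, we assume that the root has a unique optimal action $a^*$, which beats the second best by $\Delta>0$. Ties below the root are allowed.

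An \emph{allocation} is a vector $N=(N_e)$ of nonnegative numbers, with total $|N|=\sum_eN_e$. We write $\KL$ for relative entropy, $\kl$ for its Bernoulli version, and $\TV$ for total variation distance, and we set $0\cdot\infty=0$.

\subsection{Previous Work}
With true parameters in place of estimates, the variance recursion of~\cite{yue} reads
\begin{equation}\label{eq:var}
\zeta^2(e)=\frac{\sigma^2(e)}{N_e}+\sum_{s'}p_e(s')^2\,\zeta^2\bigl(s',a^*(s')\bigr),
\end{equation}
where $\sigma^2(e)$ is the variance of $r+V_p(s')$ and $a^*(s')$ is the optimal action at $s'$. OCBA-MCTS divides the visits to a state among its actions according to these variances and the gaps at that state. Its conditions involve only the subtree of the state, and they are unchanged when all counts in that subtree are multiplied by a constant.

The target proportions therefore have the following form. A \emph{local rule} gives each state $s$ a probability vector $f(\cdot\mid s)$ that depends only on $H$ and on the sub-MDP rooted at $s$, up to the names of states. Its allocation is
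\[
w^f_e=\frac1H\,\Prob(\text{a rollout that follows $f$ visits }e),\qquad |w^f|=1.
\]
The greedy proportions targeted by regret-minimizing selection rules are also of this form.

\subsection{The Optimal Budget}
A \emph{model} $q$ assigns a law $q_e$ to each pair of $p$. Besides ordinary outcomes, $q_e$ may put mass on two \emph{exits}, which end the process with payoff $0$ or $h_e$. For an exit, $r+V_q(s')$ means its payoff. Exits represent successors that have not been seen. Each can be realized in an ordinary MDP by a new chain of single-action states with constant reward $0$ or $1$. Define
\begin{align*}
g_a(q)&=\max_{b\ne a}Q_q(s_0,b)-Q_q(s_0,a),\\
D(p,q,N)&=\sum_eN_e\KL(p_e\|q_e),\\
I(p,N,a)&=\inf\{D(p,q,N):g_a(q)>0\}.
\end{align*}
The \emph{rate} $I$ measures the evidence that $N$ provides against the closest model in which $a$ is not optimal. As a function of $N$, it is nondecreasing, positively homogeneous, and superadditive. The optimal constant is given by
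\begin{equation}\label{eq:Tstar}
\frac1{T^*}=\sup_{|w|=1}I(p,w,a^*).
\end{equation}
We use four elementary facts.

\emph{(F1) Mass outside the support can be moved to exits.} Replace the part of $q_e$ that is singular with respect to $p_e$ by a mixture of exits with the same mass and the same mean of $r+V_q(s')$. This changes neither the divergences nor the $Q$-values.

\emph{(F2) Close laws give close values.} If $\TV(q_e,q'_e)\le\rho$ for all $e$, then the trajectory laws of any policy are within $H\rho$. Hence all $Q$-values are within $H^2\rho$.

\emph{(F3) Changing a value costs information.} Let $Q^\pi(e)$ be the value of starting at $e$ and following a deterministic policy $\pi$. Pinsker's inequality and the chain rule give
\[
|Q^\pi_p(e)-Q^\pi_q(e)|^2\le\frac{H^2}{2}\sum_{e'}\KL(p_{e'}\|q_{e'}),
\]
where the sum runs over the pairs that this trajectory can visit under $p$.

\emph{(F4) A small deficit at the root is cheap to remove.} If $\epsilon\ge0$ and $g_a(q)\ge-H\epsilon$, then
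\[
I(p,N,a)\le D(p,q,N)+\epsilon|N|.
\]
To see this, move a fraction $u$ of the law at $(s_0,a)$ to the exit $0$, and a fraction $u$ of every other root law to the exit $H$. Then $g_a$ becomes $(1-u)g_a(q)+uH$, which is positive for $u>\epsilon/(1+\epsilon)$. Each divergence grows by at most $-\ln(1-u)$, which tends to $\ln(1+\epsilon)\le\epsilon$ as $u$ decreases to that threshold.

We also use the standard change-of-measure inequality~\cite{kcg}, which follows from the chain rule and data processing. If $N$ is the finite vector of expected call counts of a procedure under $p$, and $A$ is an event determined when the procedure stops, then
\begin{equation}\label{eq:com}
D(p,q,N)\ge\kl\bigl(\Prob_p(A),\Prob_q(A)\bigr).
\end{equation}
The lower bound in the next theorem is the argument of~\cite{gk} in our setting.

\begin{theorem}[Lower bound]\label{thm:lower}
Every $\delta$-correct procedure satisfies $\E_p[\tau]\ge T^*\ln\frac{1}{2.4\delta}$. If $p$ is a tree, this also holds for procedures that are $\delta$-correct only on trees. Moreover,
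\begin{equation}\label{eq:Ibounds}
\frac{\Delta^2}{2H^2}\min_eN_e\le I(p,N,a^*)\le\frac{\Delta}{H}|N|,
\end{equation}
and hence $1\le H/\Delta\le T^*\le2nH^2/\Delta^2$.
\end{theorem}
\begin{proof}
Assume $\E_p[\tau]<\infty$, and let $g_{a^*}(q)>0$. By (F1), we may take $q$ to be an MDP with no more shared states than $p$. The procedure returns $a^*$ with probability at least $1-\delta$ under $p$ and at most $\delta$ under $q$. Taking the infimum over $q$ in \eqref{eq:com} gives
\[
\frac{\E_p[\tau]}{T^*}\ge I(p,N,a^*)\ge\kl(1-\delta,\delta)\ge\ln\frac1{2.4\delta}.
\]
If $g_{a^*}(q)>0$, then some root $Q$-value has moved by more than $\Delta/2$, and so has the value of some policy. Thus (F3) gives the first inequality in \eqref{eq:Ibounds}. The second is (F4) with $q=p$.
\end{proof}

\subsection{Loss of Local Rules}
The same proof shows that a procedure whose expected counts have proportions $w$ needs at least $\ln\frac1{2.4\delta}/I(p,w,a^*)$ calls, whatever its stopping rule. We now apply this to local rules.

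\begin{theorem}\label{thm:local}
There is an absolute constant $c>0$ with the following property. For every local rule $f$ and every $H\ge2$, some binary tree with deterministic transitions satisfies
\[
\frac1{I(p,w^f,a^*)}\ge\frac{c\,(3/2)^H}{H^3}\,T^*.
\]
\end{theorem}
\begin{proof}
Take the complete binary tree with actions $0$ and $1$ and Bernoulli rewards, so $n<2^{H+1}$. Action $0$ always has mean $1/2$. Action $1$ has mean $1/2-\Delta$ at the root and $1/2-\gamma$ elsewhere, where $\gamma=1/(8H)$. All subtrees at period $t\ge1$ are identical. The rule therefore gives action $0$ a fraction $f_t$ that depends on $t$ but not on $\Delta$. Since $f_t^2(1-f_t)\le(2/3)^2(1/3)$, at least one of the following cases holds.

\emph{Case 1: $\prod_{t=1}^{H-1}(1-f_t)\le3^{1-H}$.} Set $\Delta=1/8$. Raising the mean of the last pair on the path $1,1,\dots,1$ to $3/4$ makes root action $1$ strictly better. The divergence at that pair is at most $2$, so $I(p,w^f,a^*)\le2\cdot3^{1-H}$. Theorem~\ref{thm:lower} gives $T^*=O(H^22^H)$, and the claim follows.

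\emph{Case 2: $\prod_{t=1}^{H-1}f_t\le(2/3)^{H-1}$.} Let $\Delta\le\gamma$. Raising the mean of the last pair on the path $1,0,\dots,0$ by $2\Delta$ shows that $I(p,w^f,a^*)\le16\Delta^2(2/3)^{H-1}$. To bound $T^*$, let $N_e=2H^2/\Delta^2$ on the paths $0,0,\dots,0$ and $1,0,\dots,0$, and let $N_e=2H^2/\gamma^2$ elsewhere. Suppose $D(p,q,N)<1$. By (F3), every $Q$-value moves by less than $\gamma/2$, so action $0$ remains optimal at all states below the root. Applying (F3) to the two paths, each root $Q$-value moves by less than $\Delta/2$. Hence $g_{a^*}(q)<0$. It follows that $I(p,N,a^*)\ge1$. Thus $T^*\le|N|\le5H^3/\Delta^2$ for small $\Delta$, and the claim follows again.
\end{proof}

In these trees, any allocation can be covered by full rollouts at $H$ times the cost. The exponential loss is therefore caused by locality: how widely a subtree should be explored depends on the gap at the root. A better variance estimator alone cannot remove it.

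\section{Estimation of the Rate}\label{sec:est}
We first show that $I$ is stable under errors in $p$, and then bound its empirical version under adaptive sampling.

\subsection{Stability}
A single divergence can change arbitrarily under a small change in $p$. The next theorem shows that the infimum $I$ cannot. It needs no lower bound on probabilities, variances, or gaps.

\begin{theorem}\label{thm:stable}
Fix an allocation $N$ and a root action $a$.

(a) If $\bar p$ is obtained from $p$ by rounding rewards down to multiples of $1/G$, then
\[
|I(p,N,a)-I(\bar p,N,a)|\le|N|/G.
\]

(b) If $p$ and $p'$ are finitely supported laws on the same pairs, and $\TV(p_e,p'_e)\le\rho\le1$ for all $e$, then
\[
|I(p,N,a)-I(p',N,a)|\le4H\sqrt\rho\,|N|.
\]
\end{theorem}
\begin{proof}
(a) Rounding is a Markov kernel that maps $p_e$ to $\bar p_e$. Apply it to a model $q$ with $g_a(q)>0$, leaving the exits fixed. No divergence increases, and every $Q$-value falls by an amount in $[0,H/G]$. Then (F4) gives one inequality. For the other, use the kernel that replaces each atom of $\bar p_e$ by the corresponding conditional law of $p_e$ and fixes all other outcomes. It maps $\bar p_e$ to $p_e$ and raises every $Q$-value by an amount in $[0,H/G]$, so the same argument applies.

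(b) Let $g_a(q)>0$. Fix a pair, and drop its index. Put $\mu=\min(p,p')$, $\nu=p-\mu$, and $\nu'=p'-\mu$. Both $\nu$ and $\nu'$ have mass $x\le\rho$. Define $q'=(q+\nu')/(1+x)$. The log-sum inequality gives
\[
\KL(p'\|q')\le\ln(1+x)+\sum\mu\ln\frac{\mu}{q}.
\]
Because $\mu\le p$ and $\nu\le p$, a second use of that inequality gives
\begin{align*}
\KL(p\|q)&\ge\sum\mu\ln\frac\mu q+\sum\nu\ln\frac\nu q\\
&\ge\sum\mu\ln\frac\mu q+x\ln x.
\end{align*}
Since $x+x\ln(1/x)\le2\sqrt x$, we obtain $\KL(p'\|q')\le\KL(p\|q)+2\sqrt\rho$. Also $\TV(q,q')\le\rho$. Making this change at every pair gives $g_a(q')\ge-2H^2\rho$ by (F2). By (F4),
\[
I(p',N,a)\le D(p,q,N)+(2\sqrt\rho+2H\rho)|N|.
\]
Take the infimum over $q$, and then exchange $p$ and $p'$.
\end{proof}

\subsection{A Deviation Bound}
Let $N_e$ now be the number of calls made so far at $e$. When every discovered pair has been sampled, let $\hat p$ be the empirical MDP on the discovered pairs. The proof below combines the duality of Honda and Takemura~\cite{ht} with the universal portfolio bound~\cite{cover}, a combination used for bandits in~\cite{akj}. Applying it to Bellman residuals costs one logarithm per pair, regardless of the number of outcomes.

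\begin{theorem}\label{thm:dev}
Under any sampling rule, the following holds with probability at least $1-\delta$. Whenever $\hat p$ is defined, every root action $a$ that is not optimal in $p$ satisfies
\[
I(\hat p,N,a)<\beta(N):=\ln\frac1\delta+\sum_e\ln(N_e+1).
\]
\end{theorem}
\begin{proof}
Fix $e$ and write $Q=Q_p(e)$. Its samples give independent residuals $X_i=r_i+V_p(s'_i)-Q$, which have mean zero and lie in $[-Q,h_e-Q]$. If $Q\in\{0,h_e\}$, they vanish almost surely, and we set $W_e\equiv1$ and $q_e=\hat p_e$. Otherwise, let $W_e(m)$ be the average of $\prod_{i\le m}(1+\lambda X_i)$ over $\lambda$ uniform on $[-1/(h_e-Q),\,1/Q]$. Each call updates one factor of $\prod_eW_e(N_e)$, so this product is a nonnegative martingale starting at $1$. By Ville's inequality, it stays below $1/\delta$ with probability at least $1-\delta$.

Parametrize the interval by $u\in[0,1]$. The product over $i$ is then a nonnegative combination of the functions $u^l(1-u)^{m-l}$. The integral of each is $[(m+1)\binom ml]^{-1}$, which is at least its maximum divided by $m+1$. With $m=N_e$ and $\psi(\lambda)=\frac1m\sum_{i\le m}\ln(1+\lambda X_i)$, we get
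\begin{equation}\label{eq:portfolio}
m\max_\lambda\psi(\lambda)\le\ln W_e(m)+\ln(m+1).
\end{equation}

Let $\lambda$ be a maximizer. Since $\psi(\lambda)\ge\psi(0)=0$, all $1+\lambda X_i$ are positive. Let $q_e$ give sample $i$ the mass $1/(m(1+\lambda X_i))$. These masses sum to $1-\lambda\psi'(\lambda)$, and they contribute $\psi'(\lambda)$ to the mean residual. At an interior maximizer, $\psi'(\lambda)=0$. At an endpoint, $\lambda\psi'(\lambda)\ge0$, and we put this remaining mass on the exit whose residual is $-1/\lambda$. In both cases, $q_e$ is a probability law with mean residual zero, and $\KL(\hat p_e\|q_e)=\psi(\lambda)$.

Thus $Q_p$ solves the Bellman equations of $q$, so $Q_q=Q_p$ on the discovered pairs. Every nonoptimal $a$ therefore has $g_a(q)>0$. Summing \eqref{eq:portfolio} over $e$ gives $I(\hat p,N,a)\le D(\hat p,q,N)<\beta(N)$.
\end{proof}

\section{Efficient Computation via Node-Local Tables}\label{sec:tables}
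The infimum defining $I$ ranges over a nonconvex set, because $Q$-values involve maxima over policies and products of transition probabilities. In a tree, however, a subtree influences its ancestors through one number, its value. We therefore store at each node the least information cost of every possible value. A related use of budgeted optimization to reach a lower bound in polynomial time appears for combinatorial semi-bandits in~\cite{cuvelier}.

\subsection{Grid Models}
Let $G\ge2$ be an integer, and suppose that the rewards of $p$ are multiples of $1/G$. Let $O_e$ consist of the support of $p_e$ and the two exits. Put $\kappa=n(G+1)+2$ and $M=\kappa G$, so that $|O_e|\le\kappa$. In a \emph{grid model}, each $q_e$ is a law on $O_e$ whose masses are all positive multiples of $1/M$. Its rounded values are
\[
v(e)=\bigl\lfloor\E_{q_e}[r+v(s')]\bigr\rfloor_G,\qquad v(s)=\max_av(s,a),
\]
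where $\lfloor\cdot\rfloor_G$ rounds down to a multiple of $1/G$. By backward induction, $0\le Q_q(e)-v(e)\le H/G$. Let $J(p,N,a)$ be the minimum of $D(p,q,N)$ over grid models with
\begin{equation}\label{eq:adm}
\max_{b\ne a}v(s_0,b)\ge v(s_0,a)-3H^2/G.
\end{equation}

\subsection{Backpropagation}
Suppose first that $p$ is a tree. For $x\in\{0,1/G,\dots,H\}$, let $F_s(x)$ be the least contribution to $D$ from the subtree of $s$ among grid models with $v(s)=x$. Define $F_e(x)$ in the same way. An empty minimum is $+\infty$, and the terminal state has value $0$ at no cost. Distinct subtrees contain distinct pairs, so
\begin{align}
F_s(x)&=\min_a\Bigl\{F_{(s,a)}(x)+\sum_{b\ne a}\min_{y\le x}F_{(s,b)}(y)\Bigr\},\label{eq:Fs}\\
F_e(x)&=\min\Bigl\{N_e\KL(p_e\|q_e)+\sum_{s'}F_{s'}(x_{s'})\Bigr\}.\label{eq:Fe}
\end{align}
The last minimum is over grid laws $q_e$ and successor values $(x_{s'})$ with $\lfloor\E_{q_e}[r+x_{s'}]\rfloor_G=x$.

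\begin{theorem}\label{thm:dp}
For all $N$ and $a$,
\[
-\frac{4H}{G}|N|\le J(p,N,a)-I(p,N,a)\le\frac2G|N|.
\]
If $p$ has $k$ shared states, then $(nG)^{O(k+1)}$ operations suffice to compute $J(p,N,a)$, and also to find an allocation $w$ with $|w|=1$ and
\begin{equation}\label{eq:w}
J(p,w,a)\ge\max_{|w'|=1}J(p,w',a)-1/G.
\end{equation}
\end{theorem}
\begin{proof}
A grid model satisfying \eqref{eq:adm} has $g_a(q)\ge-4H^2/G$, so (F4) gives the lower bound. For the upper bound, let $g_a(q)>0$. By (F1), assume that $q_e$ is supported on $O_e$. Give outcome $o$ the mass $(\lfloor(M-\kappa)q_e(o)\rfloor+1)/M$, and put any remaining mass on an exit. The resulting grid model has $q'_e\ge(1-1/G)q_e$. Hence each divergence grows by at most $2/G$, and $\TV(q_e,q'_e)\le1/G$. By (F2), $g_a(q')>-2H^2/G$, which implies \eqref{eq:adm}.

Next let $k=0$. Equation \eqref{eq:Fs} can be evaluated directly. To evaluate \eqref{eq:Fe}, process the outcomes one at a time, grouped by successor, with the exits last. Keep the least cost so far for each triple consisting of the mass assigned, the partial expectation, and the value of the current successor. The partial expectation is a multiple of $1/(MG)$ in $[0,H]$, so there are polynomially many triples. At the start of a group, choose $x_{s'}$ and pay $F_{s'}(x_{s'})$. At an outcome $o$, choose $q_e(o)$ and pay $N_ep_e(o)\ln(p_e(o)/q_e(o))$. The final triples with total mass $1$ determine $F_e$.

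At the root, let $F_{-a}$ be given by \eqref{eq:Fs} with action $a$ removed. Then $J$ is the minimum of $F_{(s_0,a)}(x)+F_{-a}(y)$ over $y\ge x-3H^2/G$. Backtracking recovers a minimizing model.

For general $k$, enumerate the $(HG+1)^k$ assignments of grid values $x_s$ to the shared states. Cutting all transitions into shared states leaves a forest, whose roots are $s_0$ and the shared states. In \eqref{eq:Fe}, a shared successor now has its assigned value at no cost. Add $F_s(x_s)$ to the total once for each shared $s$, and minimize over assignments. Since the MDP is acyclic, this enumerates exactly the grid models.

Finally, $J(p,w,a)$ is a minimum of linear functions of $w$ with coefficients in $[0,\ln M]$, and we can compute a best response to any $w$. In a zero-sum game with $n$ rows and payoffs in $[0,1]$, the average of $O(\epsilon^{-2}\ln n)$ multiplicative-weights iterates against best responses is $\epsilon$-optimal~\cite{fs}. Taking $\epsilon=1/(G\ln M)$ gives \eqref{eq:w}.
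\end{proof}

Two observations, not needed in the proofs, relate the tables to variance propagation.
\begin{itemize}
\item Action nodes: if the costs in \eqref{eq:Fe} are replaced by quadratics and the constraint is linearized, the result is the parabola $(x-Q_p(e))^2/(2\zeta^2(e))$, with $\zeta^2$ given by \eqref{eq:var}. The variance thus describes the table near its minimum.
\item State nodes: \eqref{eq:var} retains only the optimal action. Equation \eqref{eq:Fs} also records how cheaply another action could overtake it. This is what allows the root to decide how widely a subtree must be explored.
\end{itemize}

\section{Integration with MCTS}\label{sec:mcts}
\subsection{Implementation and Pseudocode}
Algorithm~\ref{alg:main} follows the track-and-stop pattern of~\cite{gk} and works in epochs. Its sampling rule does not depend on $\delta$. All tolerances are inverse polynomial, so finite-precision arithmetic suffices. The stopping test leaves a slack of $|N|/j$ for numerical error, which we otherwise ignore.

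\begin{algorithm}[htbp]
\caption{MCTS with Node-Local Tables}\label{alg:main}
\DontPrintSemicolon
\KwIn{root $s_0$, horizon $H$, error probability $\delta$}
\For{$j=2,3,\dots$}{
\emph{Expansion:} period by period from the root, sample every discovered pair until $N_e\ge j^7$\;
Let $\bar p_j$ be $\hat p$ with rewards rounded down to multiples of $1/j$, and let $a_j$ be an optimal root action of $\bar p_j$\;
\emph{Backpropagation:} with $G=j$, compute $J(\bar p_j,N,a_j)$\;
\If{$J(\bar p_j,N,a_j)\ge\beta(N)+4|N|/j$}{\Return{$a_j$}}
\emph{Selection:} compute $w_j$ satisfying \eqref{eq:w} for $\bar p_j$ and $a_j$\;
\emph{Simulation:} make $\lceil j^7w_{j,e}\rceil$ calls at each pair $e$ of $\bar p_j$\;
}
\end{algorithm}

\subsection{Optimality}
\begin{theorem}[Optimal allocation]\label{thm:main}
Algorithm~\ref{alg:main} has the following properties.

(a) It is $\delta$-correct.

(b) There is a fixed polynomial $P$ such that, on every MDP with a unique optimal root action and for every $\delta\le1/4$,
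\[
\E_p[\tau]\le T^*\ln(1/\delta)+P(n,1/\Delta)\ln^{7/8}(1/\delta).
\]

(c) On an MDP with $k$ shared states, its running time after $t$ calls is $t^{O(k+1)}$. In particular, it is polynomial on trees, with a degree that does not depend on the horizon or the branching.
\end{theorem}
\begin{proof}
(a) Theorems~\ref{thm:dp} and~\ref{thm:stable}(a) give
\[
J(\bar p_j,N,a_j)\le I(\hat p,N,a_j)+3|N|/j.
\]
On the event of Theorem~\ref{thm:dev}, a nonoptimal action therefore never passes the test.

(c) When tables are computed, both $j$ and the number of discovered pairs are at most $t$, and $\bar p_j$ has at most $k$ shared states. Apply Theorem~\ref{thm:dp}.

(b) \emph{Step 1: concentration.} Generate in advance an infinite sample sequence for each reachable pair. Call $j$ bad if, for some pair, some outcome rounded to the grid $1/j$, and some $m\ge j^7$, the frequency of that outcome among the first $m$ samples differs from its probability by more than $j^{-3}$. A pair has at most $n(j+1)$ rounded outcomes. The maximal form of Hoeffding's inequality bounds the probability of a deviation exceeding $x$ at some $m\ge m_0$ by $2e^{-2m_0x^2}$. Hence
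\[
\Prob(j\text{ is bad})\le2n^2(j+1)e^{-2j}.
\]
Let $j_0$ be the least integer that is at least $5nH^2/\Delta$ and exceeds every bad index. Then $j_0\ge n$, and $\E[j_0^8]$ is bounded by a polynomial in $n$ and $1/\Delta$.

\emph{Step 2: accuracy of the computed rate.} Let $j\ge j_0$. Extend $\bar p_j$ to the undiscovered pairs by giving them their true rounded laws. For any allocation $N$, the rate of the extension equals the rate of $\bar p_j$ at the restriction of $N$ to discovered pairs. Indeed, (F1) removes transitions from discovered pairs to undiscovered states, and the undiscovered laws can then be left unchanged at no cost.

At every pair, the extension is within total variation $n/j^2$ of the rounded true law. By (F2), its $Q$-values are within $H/j+nH^2/j^2<\Delta/2$ of those of $p$, so $a_j=a^*$. Write $I(N)=I(p,N,a^*)$, and let $J_j(N)$ be $J(\bar p_j,\cdot,a^*)$ evaluated at the restriction of $N$. Theorems~\ref{thm:stable} and~\ref{thm:dp} give, for all $N$,
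\begin{equation}\label{eq:acc}
|J_j(N)-I(N)|\le\frac{4H+4H\sqrt n+1}{j}|N|\le\frac{\xi}{j}|N|,
\end{equation}
where $\xi=9n^2$. Since $J_j$ is nondecreasing, \eqref{eq:w} gives $J_j(w_j)\ge J_j(w)-1/j$ for every $w$ with $|w|=1$, even if $w$ puts mass on undiscovered pairs. Using \eqref{eq:acc} twice,
\begin{equation}\label{eq:wj}
I(w_j)\ge1/T^*-3\xi/j.
\end{equation}

\emph{Step 3: growth of the evidence.} Let $t_j$ be the number of calls made before the test in epoch $j$. Expansion accounts for at most $nj^7$ of them, and rounding up for at most $nj$. Thus
\begin{equation}\label{eq:tj}
\frac{(j-1)^8}{8}\le t_j\le\sum_{i<j}i^7+2nj^7,
\end{equation}
and $t_j\le3j^8$ for $j\ge n$. At the test in epoch $j\ge j_0$, the counts satisfy $N\ge\sum_{j_0\le i<j}i^7w_i$. By superadditivity, \eqref{eq:wj}, \eqref{eq:tj}, and $T^*\ge1$,
\begin{align*}
I(N)&\ge\sum_{j_0\le i<j}i^7\Bigl(\frac1{T^*}-\frac{3\xi}{i}\Bigr)\\
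&\ge\frac{t_j}{T^*}-j_0^8-(2n+3\xi)j^7.
\end{align*}
If the test fails, \eqref{eq:acc} also gives
\[
I(N)\le\ln(1/\delta)+n\ln(t_j+1)+(\xi+4)t_j/j.
\]
A failed test in an epoch $j\ge j_0$ therefore implies, for an absolute constant $C$,
\begin{equation}\label{eq:fail}
t_j\le T^*\bigl[\ln(1/\delta)+j_0^8+Cn^2j^7\bigr].
\end{equation}

\emph{Step 4: stopping.} Combine \eqref{eq:fail} with the lower bound in \eqref{eq:tj} and with $T^*\le2n^3/\Delta^2$. This gives $j\le P_1\cdot(j_0+\ln^{1/8}(1/\delta))$ for a polynomial $P_1$ in $n$ and $1/\Delta$, so the algorithm stops. If it stops by epoch $j_0$, then $\tau\le3j_0^8$. Otherwise, let $j\ge j_0$ be the epoch of the last failed test. Then $\tau\le t_j+j^7+n+n(j+1)^7$, and \eqref{eq:fail} applies. In both cases,
\[
\tau\le T^*\ln(1/\delta)+P_2\cdot\bigl(j_0^8+\ln^{7/8}(1/\delta)\bigr)
\]
for another such polynomial $P_2$. Take expectations and use $\ln(1/\delta)\ge1$.
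\end{proof}

Together with Theorem~\ref{thm:lower}, this gives $\E_p[\tau]/\ln(1/\delta)\to T^*$ as $\delta\to0$. No $\delta$-correct procedure has a smaller limit, even one designed for the particular MDP.

\section{The Price of State Sharing}\label{sec:sharing}
Merging identical states lets a search reuse samples, and the recursion of~\cite{yue} is meant to allow it. Algorithm~\ref{alg:main} remains optimal with sharing, but its running time is exponential in the number of shared states. We now determine what polynomial time can achieve.

Call a randomized procedure \emph{efficient} if its running time is polynomial in $n$, $\ln(1/\delta)$, and the total length of the simulator's answers so far. Say that it has \emph{ratio} $\Lambda=\Lambda(n,\Delta)$ if it is $\delta$-correct and there are a polynomial $P$ and a constant $\theta<1$ such that
\begin{equation}\label{eq:ratio}
\E_p[\tau]\le\Lambda T^*\ln(1/\delta)+P(n,1/\Delta)\ln^\theta(1/\delta)
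\end{equation}
for all $p$ and $\delta$. On trees, Algorithm~\ref{alg:main} is efficient and has ratio $1$.

\begin{theorem}\label{thm:hard}
(a) On MDPs of any fixed horizon, equal allocation gives an efficient procedure with ratio $O(n/\Delta)$.

(b) Let $\alpha_1,\alpha_2\ge0$ be constants with $\min(\alpha_1,\alpha_2)<1$. If an efficient procedure has ratio $O(n^{\alpha_1}\Delta^{-\alpha_2})$ on MDPs of horizon $3$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

In (b), two root actions depend on the same shared states. Whether those states need to be sampled at all then depends on whether one convex function dominates another. Such containment questions are known to be hard in other settings, for example for zonotopes~\cite{ka}.

\begin{proof}
(a) In round $i$, bring the count of every discovered pair to $2^i$, period by period. Let $\hat\Delta$ be the root gap of $\hat p$. Return the best root action of $\hat p$ if $2^i\hat\Delta^2/(2H^2)\ge\beta(N)$. This is $\delta$-correct by Theorem~\ref{thm:dev} and by \eqref{eq:Ibounds} applied to $\hat p$.

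By backward induction, the error in an empirical $Q$-value is at most $H$ times the largest absolute sample mean of the Bellman residuals at a pair. Hoeffding's inequality therefore gives $\hat\Delta\ge\Delta/2$, except with probability at most $2n\exp(-2^i\Delta^2/(8H^4))$. At most $n2^i$ calls are made through round $i$. Summing over rounds gives
\[
\E_p[\tau]=O\bigl(nH^2\Delta^{-2}\ln(1/\delta)\bigr)+\mathrm{poly}(n,1/\Delta).
\]
Now use $T^*\ge H/\Delta$.

(b) Consider a simple graph with $m\ge2$ vertices and $\ell$ edges, and an integer $1\le c\le\ell$. Deciding whether some cut has at least $c$ edges is NP-complete~\cite{gjs}. Let $\mu$ be the uniform law on the vertices and $\mathbf 1_u$ the point mass at $u$. For parameters $B\ge1$ and $\Delta\le m^{-6}$, construct the following MDP.
\begin{itemize}
\item \textbf{Period 0:} action $a$ earns $\Delta$ and leads to a state $z$. Action $b$ earns $0$ and leads to a uniformly random edge.
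\item \textbf{Period 1:} all rewards are $0$. At an edge, the actions are its two orientations $(u,u')$, and the next state has law $\mu+\frac1m(\mathbf 1_u-\mathbf 1_{u'})$. At $z$, the actions are all ordered pairs $(u,u')$ of distinct vertices, and the next state has law $\mu+\frac{c-1/2}{m\ell}(\mathbf 1_u-\mathbf 1_{u'})$.
\item \textbf{Period 2:} each vertex has $B$ actions with Bernoulli$(1/2)$ rewards.
\end{itemize}
Call the pairs of periods $0$ and $1$ \emph{inner}. There are at most $2m^2$ of them, and $n\le3m^2B$. Suppose that the vertices have arbitrary values $y_u$ and the inner laws are as above. With $R(y)=\max_uy_u-\min_uy_u$, the value of $b$ minus the value of $a$ is
\begin{equation}\label{eq:cut}
-\Delta+\frac1{m\ell}\Bigl[\sum_{\text{edges }uu'}|y_u-y_{u'}|-\bigl(c-\tfrac12\bigr)R(y)\Bigr].
\end{equation}
In $p$, all $y_u$ equal $1/2$. Hence $a$ is optimal, with gap $\Delta$.

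\emph{If a large cut exists, $T^*$ is large.} Let $S$ be one side of a cut with at least $c$ edges, and put $\eta=3m\ell\Delta\le1/4$. For $i\le B$, obtain $q^i$ by raising the mean of action $i$ by $\eta$ at every vertex of $S$. By \eqref{eq:cut}, $g_a(q^i)\ge\Delta/2$. Each changed pair has divergence at most $4\eta^2\le9m^6\Delta^2$, and different $i$ change disjoint sets of pairs. For every $N$, some $i$ therefore satisfies
\begin{equation}\label{eq:yes}
D(p,q^i,N)\le|N|/T_1,\qquad T_1:=\frac{B}{9m^6\Delta^2}.
\end{equation}

\emph{If no large cut exists, $T^*$ is small.} Put $\epsilon=\Delta/12$. Let $N_e=1/\epsilon$ at inner pairs and $N_e=0$ elsewhere. Suppose $D(p,q,N)<1$, and let $y$ be the vertex values of $q$. Form $q'$ by conditioning each inner $q_e$ on the support of $p_e$. Since
\[
\KL(p_e\|q'_e)-\ln q_e(\operatorname{supp}p_e)=\KL(p_e\|q_e)<\epsilon,
\]
we have $\TV(q_e,q'_e)\le\epsilon$ and $\TV(p_e,q'_e)\le\sqrt{\epsilon/2}$.

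A trajectory contains two inner pairs and earns at most $3$. Passing from $q$ to $q'$ thus changes each root $Q$-value by at most $6\epsilon$, and changes $g_a$ by at most $\Delta$. Next replace the inner laws of $q'$ by those of $p$. Under any policy, the inner rewards stay the same, and the law of the vertex reached moves by at most $2\sqrt{\epsilon/2}$. This changes $g_a$ by at most $4\sqrt{\epsilon/2}\,R(y)\le m^{-3}R(y)$, and the result is \eqref{eq:cut}.

Integrating the size of the cut $\{u:y_u>x\}$ over $x$ shows that the sum in \eqref{eq:cut} is at most $(c-1)R(y)$. Since $2m\ell\le m^3$,
\[
g_a(q)\le-\Delta-\frac{R(y)}{2m\ell}+\frac{R(y)}{m^3}+\Delta\le0.
\]
Hence $I(p,N,a)\ge1$, and $T^*\le T_0:=24m^2/\Delta$.

\emph{Deciding the cut problem.} We have $T_1/T_0=B/(216m^8\Delta)$. If $\alpha_1<1$, take $\Delta=m^{-6}$ and let $B$ be a sufficiently large fixed power of $m$. If $\alpha_2<1$, take $B=1$ and let $1/\Delta$ be a sufficiently large fixed power of $m$. In either case, $T_1\ge100(\Lambda+1)T_0$ for large $m$. Choose $\delta$ with $L=\ln(1/\delta)\ge10$ polynomial in $m$ and so large that the last term of \eqref{eq:ratio} is at most $T_0L$.

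Run the procedure on $p$ for at most $T_1L/10$ calls. The laws of $p$ are rational and can be sampled with negligible error, so this takes polynomial time. Let $A$ be the event that the procedure stops within this limit and returns $a$. If no large cut exists, then $\E_p[\tau]\le T_1L/100$, and Markov's inequality gives $\Prob_p(A)\ge0.9-\delta>2/3$. If a large cut exists, apply \eqref{eq:com} and \eqref{eq:yes} to the truncated run. Since $\Prob_{q^i}(A)\le\delta$,
\[
L\,\Prob_p(A)-\ln2\le\kl\bigl(\Prob_p(A),\Prob_{q^i}(A)\bigr)\le L/10,
\]
so $\Prob_p(A)<1/5$. Observing whether $A$ occurs decides the cut problem with bounded error.
\end{proof}

Taking $\alpha_2=0$ shows that no polynomial in the size of the MDP bounds the ratio of an efficient procedure, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The loss is purely computational, because Algorithm~\ref{alg:main} has ratio $1$ on the same MDPs.

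\section{Conclusion}\label{sec:conclusion}
We studied the allocation of a simulation budget across the horizon of an MDP search. The results are (i) an exponential loss for all local allocation rules; (ii) a procedure that attains the optimal leading constant for arbitrary bounded rewards and unknown transitions, in polynomial time on trees; and (iii) matching exponents in $n$ and $1/\Delta$ for the loss of efficient procedures under state sharing, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

The guarantees concern the budget needed for a prescribed PCS, and they do not identify the best PCS at a fixed budget. The polynomials in Theorem~\ref{thm:main} have high degree, the remainder depends on the size of the whole tree, and we have not tested the procedure numerically. Coarser tables that are updated only along the sampled path would be a natural step toward a practical implementation. Another open problem is to attain the corresponding optimal constant in polynomial time when every simulation must start at the root.

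\end{document}
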